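# How Many Forbidden Maneuvers Does It Take to Break Optimality Preservation in a Grid World?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a reinforcement-learning agent in a grid world whose supervisor forbids a list of maneuvers, each a sequence of $\ell$ actions. In Chen's framework of constrained exploration, the supervisor preserves optimality when every state-action pair can still be visited. We ask how long the list must be before this can fail. For an empty square grid of any side greater than $2\ell$, we prove that the answer is $(1+o(1))\,4^\ell/(\ell\ln\ell)$. We then allow arbitrary walls and prove that the answer in the worst maze is $4^\ell/\ell^{3/2}$, up to powers of $\ln\ell$. Optimality preservation can therefore be certified by counting the forbidden maneuvers, without knowing what they are, where the walls are, or how large the maze is. The first result also gives an asymptotic quarter-plane counterpart of Mykkeltveit's theorem on unavoidable sets of words.

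**Keywords** *Constrained exploration, optimality preservation, forbidden maneuvers, unavoidable sets, random walks*

## 1 Introduction

A supervisor may stop a learning agent from performing certain sequences of actions, for instance because they strain a motor. Chen [1] calls the supervisor *optimality-preserving* if every state-action pair outside the goal keeps a positive probability of being visited. He proves that this holds exactly when the permitted language *covers* the environment, meaning that each such pair is visited by some permitted string.

### 1.1 The breaking problem

Several of the specifications in [1] are lists of forbidden maneuvers, such as two consecutive moves to the right, imposed on a square grid. Some short lists are harmless and others are not.

**Example 1.1.** The agent starts at the top-left corner of a square grid. Forbid the two maneuvers *up, down* and *right, down*. Any action that leaves the agent in the top-right corner is *up* or *right*, so the agent can never try *down* there.

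We state the *breaking problem* as follows. *Among the $4^\ell$ maneuvers of length $\ell$, how few can be forbidden so that coverage fails?*

In an arbitrary finite environment one maneuver suffices, since the environment may be a combination lock opened only by that maneuver. Grid worlds are far more tolerant. We show that the fraction of maneuvers needed is

$$
\frac{1+o(1)}{\ell\ln\ell}\quad\text{in a large empty square grid},\qquad \ell^{-3/2+o(1)}\quad\text{in the worst maze}.
$$

### 1.2 Literature survey

Restricting behavior by disabling actions goes back to supervisory control [2], and it appears in reinforcement learning as shielding [3]. Chen's test for coverage [1, Theorem 5.2] examines the product of one specification with one known environment.

The closest counting result concerns *unavoidable sets*. Mykkeltveit [4] proved that the smallest set of length-$\ell$ strings met by every sufficiently long string has one member for each necklace. Over four letters its size is $(1+o(1))4^\ell/\ell$. Later work [5, 6] studies how long a string can avoid such a set. Forbidding an unavoidable set breaks coverage of every sufficiently large grid, but it does so by stopping the agent altogether.

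### 1.3 Novelty, key limitation, and application context

Mykkeltveit's theorem gives an upper bound of order $4^\ell/\ell$. So does the natural extension of Example 1.1 (Remark 3.1). We show that a logarithmic factor can be saved, and we prove a matching lower bound. We know of no earlier lower bound for this problem. Both of our lower bounds are independent of the size of the environment, so they apply when the agent must travel arbitrarily far.

The results are asymptotic in $\ell$, and a polylogarithmic gap remains for mazes. The intended application is a designer who has a catalogue of unsafe maneuvers but no map.

### 1.4 Related work

Action sequences executed without feedback in mazes are studied in [7, 8, 9], with no forbidden maneuvers. Our proofs borrow several standard devices: Lindley's recursion [10], the last-visit decomposition of Dvoretzky and Erdős [11], the square-root bound on visits to a vertex [12, Chapter 6], and entropy increments on graphs of polynomial growth, as used in [13].

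### 1.5 Organization

Section 2 fixes notation. Section 3 counts the strings that lead into a corner. Sections 4 and 5 treat empty grids and mazes, respectively. Sections 6 and 7 contain the discussion and conclusion. One estimate is proved in Appendix A.

## 2 Preliminaries

Let $\mathcal A$ consist of the actions *up, right, down, left*, identified with the unit vectors of $\mathbb Z^2$. For a string $u$, let $\Sigma(u)$ be the sum of its letters. Inequalities between vectors are coordinatewise. Distances use the maximum norm $\|\cdot\|$ unless stated otherwise. The *weight* of a set of strings is
$$\operatorname{wt}(W)=\sum_{u\in W}4^{-|u|}.$$
Concatenation satisfies $\operatorname{wt}(WW')\le\operatorname{wt}(W)\operatorname{wt}(W')$.

A *maze* $\mathbf G$ is a finite connected subgraph of the square lattice, with an initial cell $s^\circ$ and a set of goal cells. We put $x\cdot a=x+a$ if the corresponding edge is present, and $x\cdot a=x$ otherwise. This notation extends to strings. The empty $n\times n$ grid $\mathbf G_n$, $n\ge2$, has $s^\circ$ at the top left and one goal $\gamma$ at the bottom right, as in [1].

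A *window* of a string is a substring of length $\ell$. For $F\subseteq\mathcal A^\ell$, let $\mathcal L_F$ be the regular, prefix-closed language of strings with no window in $F$.

**Definition 2.1.** The language $\mathcal L_F$ *covers* $\mathbf G$ if, for each non-goal cell $z$ and action $a$, there is a string $v$ with $s^\circ\cdot v=z$ and $va\in\mathcal L_F$. It covers $\mathbf G$ *episodically* if $v$ can always be chosen so that its trajectory avoids the goals.

The first notion is that of [1, Definition 5.3]. The second accounts for episodes ending at a goal.

**Definition 2.2.** The *breaking number* $b_\ell(\mathbf G)$ is the least $|F|$ for which $\mathcal L_F$ does not cover $\mathbf G$, or $\infty$ if there is no such $F$. Define $b^{\rm ep}_\ell(\mathbf G)\le b_\ell(\mathbf G)$ in the same way using episodic coverage.

Independent uniform actions drive a Markov chain on a maze. Its transition matrix $p$ is symmetric, and we write $p_t$ for its powers. Let $S_t$ be simple random walk on $\mathbb Z^2$. On a square grid or a quadrant, the chain started at $x$ has the law of $x+S_t$ folded by reflections in the boundary walls. The folding map fixes the cells and does not increase distances.

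Besides the inequalities of Hoeffding and Pinsker, we use two published estimates.

* The local limit theorem [14, Theorem 1.2.1]: uniformly over $w$ with $w_1+w_2\equiv t\pmod 2$,
$$
\mathbb P(S_t=w)=\frac{2}{\pi t}e^{-(w_1^2+w_2^2)/t}+O(t^{-2}).\tag{1}
$$
* The Carne–Varopoulos bound [15]: for a symmetric chain with graph distance $d$,
$$
p_t(x,y)\le 2e^{-d(x,y)^2/(2t)}.\tag{2}
$$

Throughout, $\ell$ is sufficiently large. Error terms are uniform in $F$, the maze, and the cells involved.

## 3 Strings That Lead into a Corner

Let $\mathbf K$ be the infinite room $\{x\in\mathbb Z^2:x\le0\}$, with corner $o=(0,0)$. A string is a *corner string* if each of its suffixes $u'$, including the whole string, has $\Sigma(u')\ge0$. The set $\mathcal U$ of corner strings is closed under concatenation and under taking suffixes. Put
$$
\omega_t=\operatorname{wt}(\mathcal U\cap\mathcal A^t),\qquad \Omega_t=\omega_0+\dots+\omega_t .
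$$

**Lemma 3.1.**

1. In $\mathbf K$, we have $x\cdot u=o$ if and only if $u\in\mathcal U$ and $x+\Sigma(u)\ge0$.
2. $\omega_t=4/(\pi t)+O(t^{-2})$, and hence $\Omega_t\sim(4/\pi)\ln t$.
3. The corner strings of length $t$ with $\|\Sigma(u)\|\ge k$ have weight at most $\frac{8}{\pi t}e^{-k^2/t}+O(t^{-2})$.
4. The corner strings of length $t$ with any prescribed sum have weight $O(t^{-2})$.

**Proof:** Each coordinate evolves by $x\mapsto\min(x+a,0)$. Its final value is therefore the minimum of $x+\Sigma(u)$ and the sums of the proper suffixes of $u$, including the empty suffix. This proves (1).

By part 1 and folding, for each integer $k\ge0$ the corner strings of length $t$ with $\Sigma(u)\ge(k,0)$ have weight
$$
\mathbb P\big(S_t\in\{k,k+1\}\times\{0,1\}\big).
$$
Two of these four points have the correct parity. Equation (1) gives part 2 when $k=0$, and gives part 3 by symmetry of the coordinates.

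For part 4, the second half of the string is a corner string, which has weight $O(1/t)$. Given the second half, the first half has a prescribed sum, which has probability $O(1/t)$. $\square$

**Remark 3.1.** Forbidding all strings $ua$, where $a$ is fixed and $u$ is a corner string of length $\ell-1$, extends Example 1.1 to large grids. This list has $(1+o(1))4^\ell/(\pi\ell)$ members.

Let $\mathbf K^+$ be $\mathbf K$ with a corridor of cells $(1,0),(2,0),\dots$ attached at $o$. Set
$$
I=\lceil4\ln^2\ell\rceil,\qquad g=\lfloor\ell/(I+1)\rfloor .
$$
An *excursion* is a nonempty string that takes $o$ to $o$ with no intermediate visit to $o$. It is *short* if its length is at most $g$.

**Lemma 3.2.** In either $\mathbf K$ or $\mathbf K^+$, the set $\mathcal E$ of short excursions satisfies $\operatorname{wt}(\mathcal E)\le1-1/(2\ln\ell)$. Consequently, the strings of length $\ell$ with a suffix in $\mathcal E^I$ have weight at most $\ell^{-2}$.

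**Proof:** Let $r_t$ be the probability that the chain on $\mathbf K$, started at $o$, is not at $o$ at any of the times $1,\dots,t$. Then $\operatorname{wt}(\mathcal E)=1-r_g$. Decomposing at the last visit to $o$ up to time $\ell$ gives
$$
1=\sum_{j=0}^{\ell}\omega_jr_{\ell-j}\le r_g\Omega_\ell+\sum_{j=\ell-g+1}^{\ell}\omega_j=r_g\Omega_\ell+o(1).
$$
Thus $r_g\ge1/(2\ln\ell)$. A trajectory in $\mathbf K$ that does not return to $o$ is also a trajectory in $\mathbf K^+$, so the bound holds there too. Finally, $\operatorname{wt}(\mathcal E)^I\le e^{-I/(2\ln\ell)}\le\ell^{-2}$. $\square$

## 4 The Breaking Number of an Empty Grid

### 4.1 A list that seals a corner

Along a random string, the positions at which a long corner string ends occur in clusters of logarithmic size. We forbid only the first position of each cluster, and deal separately with clusters that last too long.

**Proposition 4.1.** There is a list $F$ with $\operatorname{wt}(F)\le(1+o(1))/(\ell\ln\ell)$ such that no string of $\mathcal L_F$ reaches the top-right corner of $\mathbf G_n$, for any $n>2\ell$.

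**Proof:** Put $M=\ell-g$. Call position $t\ge M$ of a string *flagged* if the $M$ letters ending at $t$ form a corner string. Let $F_1$ consist of the strings of length $\ell$ in which position $\ell$ is flagged and positions $M,\dots,\ell-1$ are not. Let $F_2$ consist of those with a suffix made of $I$ short excursions of $\mathbf K$. Set $F=F_1\cup F_2$.

For $0\le j\le g$, let $W_j$ be the set of strings of length $\ell+g$ that end in $wu$, where $w\in F_1$ and $u\in\mathcal U\cap\mathcal A^j$. In such a string, the first flagged position not less than $\ell$ is $\ell+g-j$. Hence the sets $W_j$ are disjoint. The last position is also flagged, by the closure properties of $\mathcal U$. It follows that $\operatorname{wt}(F_1)\Omega_g\le\omega_M$. Lemmas 3.1 and 3.2 now give
$$
\operatorname{wt}(F)\le\frac{\omega_M}{\Omega_g}+\ell^{-2}=\frac{1+o(1)}{\ell\ln\ell}.
$$

Suppose that $v\in\mathcal L_F$ reaches the top-right corner. Then $|v|\ge n-1\ge2\ell$. Its last $M$ letters act as they would in $\mathbf K$, so position $t_0=|v|$ is flagged.

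Since $v$ has no window in $F_1$, every flagged position $t\ge\ell$ has another flagged position among the preceding $g$. We obtain flagged positions $t_0>t_1>\dots>t_I$ with gaps at most $g$. The block between two consecutive ones is a suffix of a corner string, so it is a nonempty product of short excursions. Therefore the last window of $v$ belongs to $F_2$, a contradiction. $\square$

### 4.2 Coverage under a shorter list

**Definition 4.1.** Fix $F$ and a set of *terminal* cells. A pair $(x,y)$, with $x$ a cell and $y\in\mathcal A^\ell$, is *executable* if some string $v$ leads from $s^\circ$ to $x$, visits no terminal cell, and satisfies $vy\in\mathcal L_F$. Let $\sigma(x)$ be the fraction of strings $y$ for which $(x,y)$ is not executable.

Executability can be carried forward one letter at a time:

> **(E)** If $(x,ay')$ is executable, $x\cdot a$ is not terminal, and $y'a'\notin F$, then $(x\cdot a,y'a')$ is executable.

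Indeed, appending $a'$ creates only the window $y'a'$. In this section the only terminal cell is $\gamma$.

**Lemma 4.1.** Suppose that $n>\ell/2$ and $\operatorname{wt}(F)\le1/(\ell\ln\ell)$. For each fixed $R$ and every cell $z$ of $\mathbf G_n$,
$$
\sum_{x:\ \|x-z\|\le R\sqrt\ell}\sigma(x)=o(\ell).
$$

**Proof:** Put $\eta=(\ln\ell)^{-1/2}$. Call $x$ an *anchor* if $\sigma(x)\le\eta$ and $\|x-\gamma\|\ge\sqrt\ell$. The initial cell is an anchor, because $\sigma(s^\circ)\le\operatorname{wt}(F)$.

Start the chain $X_t$ at an anchor $x$, and let $m\in\{\ell,\ell+1\}$. We first show that it hits $\gamma$ by time $m$ with probability $o(1)$. Only boundedly many preimages of $\gamma$ under folding are within reach, and each is at distance at least $\sqrt\ell$ from $x$. For $\|w\|\ge\sqrt\ell$, the Markov property and (1) give
$$
\mathbb P(S\text{ hits }w\text{ by time }m)\le
\frac{\sum_{t\le2m}\mathbb P(S_t=w)}{\sum_{t\le m}\mathbb P(S_t=0)}=O(1/\ln\ell).
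$$

Let $D$ be the event that the first $\ell$ letters are executable at $x$ and that $X_0,\dots,X_m$ avoid $\gamma$. This event depends only on the first $m$ letters, and $\mathbb P(D)=1-o(1)$. Draw $\ell$ further letters. On $D$, property (E) shows that they are executable at $X_m$ unless one of $m$ uniformly random windows lies in $F$. Hence
$$
\mathbb E[\sigma(X_m)\mathbf 1_D]\le m\operatorname{wt}(F),
$$
and so
$$
\mathbb P(\sigma(X_m)>\eta)\le\mathbb P(D^c)+m\operatorname{wt}(F)/\eta=o(1).
$$

Now suppose that this anchor lies within $3\sqrt\ell$ of $z$. By folding and (1), each cell $x'$ within $R\sqrt\ell$ of $z$ satisfies
$$
p_\ell(x,x')+p_{\ell+1}(x,x')\ge c_R/\ell
$$
for a constant $c_R>0$. Therefore only $o(\ell)$ of these cells have $\sigma(x')>\eta$. This proves the required estimate at $z$.

It remains to find such an anchor for every $z$. At least $4\ell$ cells lie within $2\sqrt\ell$ of $z$, and at most $(\sqrt\ell+1)^2$ of them are closer than $\sqrt\ell$ to $\gamma$. If $z$ has an anchor within $3\sqrt\ell$, the preceding paragraph with $R=2$ therefore gives one within $2\sqrt\ell$. That anchor is within $3\sqrt\ell$ of every neighbor of $z$. Induction along paths from $s^\circ$ completes the proof. No error accumulates, since the definition of an anchor is the same at every step. $\square$

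**Proposition 4.2.** Fix $\theta\in(0,1)$. For sufficiently large $\ell$, if $\operatorname{wt}(F)\le(1-\theta)/(\ell\ln\ell)$, then $\mathcal L_F$ covers every $\mathbf G_n$ episodically.

**Proof:** Fix a cell $z\ne\gamma$ and an action $a$. If $n\le\ell/2$, a shortest path to $z$ avoids $\gamma$ and, followed by $a$, is too short to contain a window. So assume $n>\ell/2$.

Reflect the grid and the list, if necessary, so that at least $(n-1)/2$ columns lie to the left of $z$ and at least $(n-1)/2$ rows lie below it. The box
$$
Z=\{z-(i,j):0\le i,j\le\ell/5\}
$$
then lies in the grid. It contains no corner other than possibly $z$, so it avoids $\gamma$.

Choose $\delta\in(0,1)$ and then $R$, depending only on $\theta$, so that
$$
\frac4\pi\ln\frac{1+\delta}{1+\delta^2}>\frac4\pi\delta(1-\theta)+3\delta e^{-R^2/2}.\tag{3}
$$
This is possible because the logarithm is $\delta+O(\delta^2)$. Put $k=\lfloor\delta^2\ell\rfloor$ and $J=\lfloor\delta\ell\rfloor$.

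Consider the corner strings $u$ with $\ell+k<|u|\le\ell+J$. By Lemma 3.1, their total weight tends to the left side of (3). Write $u=yu'$ with $|y|=\ell$, and put $x=z-\Sigma(u)$. We discard strings in five stages.

(a) *Some suffix has a sum of norm greater than $\ell/5$.* By Hoeffding's inequality these strings have weight $O(\ell^2e^{-\ell/100})$.

(b) *$\|\Sigma(u)\|>R\sqrt\ell$.* By part 3 of Lemma 3.1, these have weight at most $3\delta e^{-R^2/2}+o(1)$.

(c) *$(x,y)$ is not executable.* Given $x$ and $y$, the corner string $u'$ has a prescribed sum. By part 4 of Lemma 3.1 and Lemma 4.1, the weight is at most
$$
\sum_{\|x-z\|\le R\sqrt\ell}\sigma(x)\sum_{m>k}O(m^{-2})=o(\ell)\,O(1/k)=o(1).
$$

(d) *$u$ has a window in $F$.* Then $u=u_1wu_2$ with $w\in F$, $|u_1|,|u_2|\le J$, and $u_2\in\mathcal U$. The weight is at most
$$
(J+1)\operatorname{wt}(F)\,\Omega_J\le\frac4\pi\delta(1-\theta)+o(1).
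$$

(e) *The last window of $ua$ lies in $F$.* The weight is at most $4J\operatorname{wt}(F)=o(1)$.

By (3), some string $u$ survives. Its trajectory from $x$ consists of the points $z-\Sigma(u'')$, where $u''$ runs over the suffixes of $u$. This trajectory stays in $Z$, meets no wall, and ends at $z$.

By (c), some $v$ leads from $s^\circ$ to $x$, avoids $\gamma$, and has $vy\in\mathcal L_F$. Every window of $vua$ lies in $vy$ or in $ua$. By (d) and (e), we conclude that $vua\in\mathcal L_F$. $\square$

The two propositions give our first main result.

**Theorem 4.1.** Uniformly over $n>2\ell$, both $b_\ell(\mathbf G_n)$ and $b^{\rm ep}_\ell(\mathbf G_n)$ equal
$$
(1+o(1))\,\frac{4^\ell}{\ell\ln\ell}.
$$
The lower bound holds for every $n\ge2$.

**Proof:** Combine Propositions 4.1 and 4.2 with $b^{\rm ep}_\ell\le b_\ell$. $\square$

**Corollary 4.1.** The smallest subset of $\mathcal A^\ell$ that contains a window of every sufficiently long walk from the origin confined to the quarter plane has size $(1+o(1))4^\ell/(\ell\ln\ell)$.

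**Proof:** Such walks are exactly the reversed corner strings. The proof of Proposition 4.1 shows that its list meets every corner string of length at least $2\ell$. Conversely, a list meeting every corner string of some length $N$ seals the top-right corner of $\mathbf G_n$ for $n>2N$, so Proposition 4.2 applies. $\square$

## 5 The Breaking Number of a Maze

### 5.1 A list that seals a corridor

Let $\mathbf G_n^+$ be $\mathbf G_n$ with a corridor of $n$ cells running to the right from its top-right corner $o$.

**Proposition 5.1.** There is a list $F$ with $\operatorname{wt}(F)=O(\ell^{-3/2}\ln^4\ell)$ such that no string of $\mathcal L_F$ reaches the far end of the corridor of $\mathbf G_n^+$, for any $n>2\ell$.

**Proof:** Let $\mathcal E$ be the set of short excursions of $\mathbf K^+$. Let $\mathcal C$ be the set of strings of length $g$ whose nonempty prefixes all have positive horizontal sum. The reflection principle gives $\operatorname{wt}(\mathcal C)=O(g^{-1/2})$.

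Forbid each string of length $\ell$ that has a suffix in
$$
\mathcal E^I\qquad\text{or}\qquad(\mathcal U\cap\mathcal A^g)\,\mathcal E^i\,\mathcal C\quad\text{for some }0\le i<I .
$$
These suffixes have length at most $(I+1)g\le\ell$. By Lemmas 3.1 and 3.2,
$$
\operatorname{wt}(F)\le\ell^{-2}+\omega_g\,(2\ln\ell)\operatorname{wt}(\mathcal C)=O(\ell^{-3/2}\ln^4\ell).
$$

Suppose that a string reaches the far end. Let $t$ be the first time at which the agent is at $o$ and then spends the next $g$ steps in the corridor. Such a time exists, and $t\ge n-1\ge2\ell$. The next $g$ letters form a member of $\mathcal C$.

Go backward from $t$ over consecutive short excursions. If there are $I$ of them, the window ending at $t$ is forbidden. Otherwise, after $i<I$ of them we reach a time $t'$ that is either the first visit to $o$ or the end of an excursion longer than $g$. By the choice of $t$, such an excursion cannot be in the corridor.

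In both cases the agent is in the room, away from $o$, at times $t'-g,\dots,t'-1$. The $g$ letters ending at $t'$ therefore act as in $\mathbf K$, and they form a corner string. Hence the window ending at $t+g$ is forbidden. $\square$

### 5.2 Coverage of every maze

In this subsection there are no terminal cells. Fix a maze with at least $\ell$ cells, and put $T=\ell\lceil200\ln\ell\rceil$.

Consider the stationary process $(X_t,\xi_t)_{t\in\mathbb Z}$ in which $X_t=X_{t-1}\cdot\xi_t$, each new action is uniform, and each position is uniform. Multiply its law by the number of cells and call the resulting shift-invariant measure $\mathbf P$. The restriction $\mathbb P_z$ of $\mathbf P$ to $\{X_0=z\}$ is a probability measure. Under $\mathbb P_z$, the future actions are independent of the past. By symmetry, both $(X_t)_{t\ge0}$ and $(X_{-t})_{t\ge0}$ are chains with matrix $p$.

Write $y_t=\xi_{t+1}\cdots\xi_{t+\ell}$, and define the events
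$$
E_t=\{(X_t,y_t)\text{ is executable}\},\qquad B=\{y_t\in F\text{ for some }|t|\le T\}.
$$
By (E), outside $B$ the event $E_t$ implies $E_{t'}$ whenever $-T\le t\le t'\le T$.

**Lemma 5.1.** There is an absolute constant $c>0$ such that, if $\operatorname{wt}(F)\le c\,\ell^{-3/2}(\ln\ell)^{-5/2}$, then $\mathbb P_z(B)\le0.01$ for every cell $z$.

The proof is in Appendix A. The next lemma compares a window in the past with a window in the future.

**Lemma 5.2.** For every cell $z$ there is an $m\in[\ell,T]$ with
$$
|\mathbb P_z(E_{-m})-\mathbb P_z(E_m)|\le0.1 .
$$

**Proof:** Let $H_m$ be the entropy of $p_m(z,\cdot)$. We have $H_0=0$ and $H_T\le2\ln(2T+1)\le4\ln\ell$. Hence some multiple $m$ of $\ell$ in $[\ell,T]$ satisfies $H_m-H_{m-\ell}\le1/50$.

Under $\mathbb P_z$, the pairs $(X_{-m},y_{-m})$ and $(X_m,y_m)$ take the value $(x,y)$ with respective probabilities
$$
4^{-\ell}p_{m-\ell}(x\cdot y,z)\qquad\text{and}\qquad4^{-\ell}p_m(z,x).
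$$
The relative entropy of the first law with respect to the second is
$$
\mathbb E_z\ln p_{m-\ell}(z,X_{-m+\ell})-\mathbb E_z\ln p_m(z,X_{-m})=H_m-H_{m-\ell}.
$$
By Pinsker's inequality, their total variation distance is at most $0.1$. $\square$

**Proposition 5.2.** If $\operatorname{wt}(F)\le c\,\ell^{-3/2}(\ln\ell)^{-5/2}$, then $\mathcal L_F$ covers every maze, from every initial cell.

**Proof:** A maze with fewer than $\ell$ cells is covered by strings too short to contain a window. For any other maze, put $f(z)=\mathbb P_z(E_{-\ell})$. With $m$ as in Lemma 5.2,
$$
f(z)\ge\mathbb P_z(E_{-m})-\mathbb P_z(B)\ge\mathbb P_z(E_m)-0.11.\tag{4}
$$
At $z=s^\circ$, the event $E_0$ holds outside $B$, and therefore so does $E_m$. Thus $f(s^\circ)\ge0.88$.

Suppose that $f(z)\ge0.1$. The event $E_{-\ell}$ depends on the past and $E_m$ on the future actions, so
$$
f(z)\,\mathbb P_z(E_m^c)=\mathbb P_z(E_{-\ell}\cap E_m^c)\le\mathbb P_z(B)\le0.01 .
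$$
Hence $\mathbb P_z(E_m)\ge0.9$, and (4) improves the hypothesis to $f(z)\ge0.79$. For each action $a$, shift invariance now gives
$$
f(z\cdot a)\ge\mathbb P_z(\xi_1=a,\ E_{1-\ell})\ge\tfrac14f(z)-0.01>0.1.\tag{5}
$$
By connectivity, $f(z)\ge0.1$ at every cell, and (5) holds for every pair $(z,a)$. Any outcome in the event $\{\xi_1=a\}\cap E_{1-\ell}$ supplies a string of $\mathcal L_F$ whose last step is the action $a$ taken at $z$. $\square$

Our second main result follows.

**Theorem 5.1.** There are absolute constants $c,C>0$ such that, for all sufficiently large $\ell$,
$$
c\,\frac{4^\ell}{\ell^{3/2}(\ln\ell)^{5/2}}\ \le\ \min_{\mathbf G}b_\ell(\mathbf G)\ \le\ C\,\frac{4^\ell(\ln\ell)^4}{\ell^{3/2}},
$$
where the minimum is over all mazes.

**Proof:** The upper bound is Proposition 5.1, and the lower bound is Proposition 5.2. $\square$

## 6 Discussion

By [1, Theorem 5.1], each of our lower bounds certifies optimality preservation from the length of the list alone. The lists in the upper bounds do more than remove one action: they make an entire cell unreachable, so that a reward placed there is never observed.

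The two theorems also show how much the geometry matters. Attaching one corridor to an empty room lowers its breaking number by a factor $\ell^{1/2-o(1)}$. No other arrangement of walls, however large, lowers it by a higher power of $\ell$.

Two limitations remain. First, we have not determined the power of the logarithm in Theorem 5.1. Second, that theorem concerns coverage as defined in [1], where a string may continue through a goal. No polynomial fraction can guarantee episodic coverage for arbitrary goal sets. In a long horizontal corridor lined on both sides by goals, forbidding the $2^\ell$ horizontal maneuvers already makes the far end unreachable within an episode. Theorem 4.1 holds under both conventions.

## 7 Conclusion

We have measured how many maneuvers a supervisor can forbid before optimality preservation can fail. The critical fraction is asymptotically $1/(\ell\ln\ell)$ in an empty square grid and $\ell^{-3/2+o(1)}$ over all mazes. Below these fractions, the choice of maneuvers and the size of the environment do not affect coverage.

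## Appendix A: Proof of Lemma 5.1

We first bound the number of visits to $z$. Put $\lambda=1-1/T$ and $h(x)=\sum_{t\ge0}\lambda^tp_t(x,z)$. Then $\sum_xh(x)=T$ and $h-\lambda ph=\mathbf 1_z$. Taking the inner product of the last identity with $h$ gives
$$
\sum_{\text{edges }xy}(h(x)-h(y))^2=4\langle h,h-ph\rangle\le\frac{4h(z)}{\lambda}\le8h(z).
$$
The maze has at least $\ell\ge\lceil\sqrt T\rceil$ cells. Among the $\lceil\sqrt T\rceil$ cells nearest to $z$ in graph distance, one has $h\le\sqrt T$. It is joined to $z$ by a path of length at most $\sqrt T$. The Cauchy–Schwarz inequality along this path gives
$$
h(z)\le\sqrt T+\sqrt{8\sqrt T\,h(z)},
$$
and hence $h(z)\le10\sqrt T$.

Let $N[i,j]$ count the visits to $z$ at times in $[i,j]$. Since $\lambda^{2T}\ge1/16$, we have $\mathbb E_zN[-2T,2T]\le320\sqrt T$. With $\kappa=10^5\sqrt T$, Markov's inequality gives
$$
\mathbb P_z(N[-2T,2T]>\kappa)\le0.0032.\tag{6}
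$$

Next, let $\Lambda$ be the set of cells within distance $\sqrt{8T\ln T}$ of $z$, so that $|\Lambda|=O(T\ln T)$. By (2) and a union bound,
$$
\mathbb P_z(X_t\notin\Lambda\text{ for some }|t|\le T)\le2(2T+1)^3T^{-4}=o(1).\tag{7}
$$

Put $D_t=\{X_t\in\Lambda,\ y_t\in F\}$. The part of $B$ outside the events in (6) and (7) has $\mathbb P_z$-probability at most
$$
\begin{aligned}
\sum_{|t|\le T}\mathbf P\big(X_0=z,\ D_t,\ N[t-T,t+T]\le\kappa\big)
&=\sum_{|t|\le T}\mathbf P\big(X_{-t}=z,\ D_0,\ N[-T,T]\le\kappa\big)\\
&\le\kappa\,\mathbf P(D_0)\\
&=\kappa\,|\Lambda|\operatorname{wt}(F).
\end{aligned}
$$
The first equality is shift invariance. The inequality holds because the sum counts visits to $z$, of which there are at most $\kappa$.

Since $\kappa|\Lambda|=O(\ell^{3/2}(\ln\ell)^{5/2})$, the last expression is at most $0.005$ for a sufficiently small constant $c$. Adding (6) and (7) proves the lemma. $\square$
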